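# The Bit Complexity of Decentralized Composite Optimization with Sparse Solutions: Polyhedral versus Curved Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many bits a network must exchange to minimize a sum of smooth, strongly convex local functions and a regularizer that applies a fixed norm to disjoint blocks of coordinates. The solution lies in the unit ball of $\mathbb R^d$ and has at most $s$ nonzero blocks. The agents share randomness, and their number and the condition number are fixed. For semialgebraic norms, large $d$ and accuracy $2^{-d}\le\varepsilon\le1/d$, exactly two cases occur. If the norm is polyhedral, as in the LASSO, the complexity is $\Theta(s\log(1/\varepsilon)+d\log\log(1/\varepsilon))$, with no strict complementarity assumption. Otherwise, as in the group LASSO, it is $\Theta(d\log(1/\varepsilon))$ even for $s=1$. We also show that the compressed ADMM framework of Chang, Zhang, Yang and Cao cannot reach the first bound. With bounded curvature matrices and any compressor, it needs $\Omega(d\log(1/\varepsilon))$ bits to make two consecutive iterates accurate, even when the solution is zero.

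**Keywords:** decentralized composite optimization; compressed communication; lower bounds; LASSO; group LASSO

## 1. Introduction

In decentralized learning, agents with private data solve a common optimization problem over links of limited capacity. The objective often includes a nonsmooth regularizer whose purpose is to make the solution sparse. A sparse solution has a short description, so one may hope that it is also cheap to find.

Chang, Zhang, Yang and Cao [1] proposed CE-DADMM for such problems. It combines the curvature-aided ADMM of [2] with three point compressors [3]. They establish a linear rate and evaluate the method by the total number of transmitted bits, with the $\ell_1$ norm as the nonsmooth term. For a fixed network and a fixed fraction of retained coordinates, a linear rate corresponds to order $d\log(1/\varepsilon)$ transmitted numbers.

For dense solutions and a fixed condition number, the optimal number of bits is known to have this order [4,5]. Those lower bounds count possible solutions, so they weaken when the solution is sparse. On the algorithmic side, screening [6] discards coordinates, and support identification [7] reduces communication under a nondegeneracy assumption. Sketching methods for the LASSO [8,9] aim at a relative error in the objective, and the sketch size in [8] is polynomial in the inverse of that error. An $\Omega(d)$ lower bound is known for approximating the optimal LASSO value [10]. To our knowledge, the joint dependence on dimension, sparsity and accuracy has not been determined. We determine it for a fixed condition number, and so measure how far the cost in [1] can be reduced. Put $L=\log(1/\varepsilon)$. Under the assumptions of Section 2 and for small $\varepsilon$, our contributions are as follows.

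- For polyhedral block norms and $\log d\le L\le d$, we give a randomized protocol that sends $O((sL+d\log L)\log n)$ bits over each edge of a spanning tree of the $n$ agents. It does not know $s$ and needs no nondegeneracy. On every connected graph, every protocol needs $\Omega(n(sL+d\log L))$ bits in total. CE-DADMM with bounded curvature matrices needs $\Omega(ndL)$ bits to make two consecutive iterates accurate.
- For curved block norms, every protocol needs $\Omega(ndL)$ bits, even if the solution has at most one nonzero block. Every semialgebraic norm is either polyhedral or curved, so the classification is complete for these norms.

We use several ideas from communication complexity. Two $L$-bit numbers can be compared with $O(\log L)$ bits [11]. Small discrepancy forces large information cost [12], and it suffices to measure information on inputs with one answer [13]. For two agents, our $d\log L$ lower bound is essentially the resulting bound for a conjunction of comparisons [12,13]. Lemma 3 is a direct Fourier version of that reasoning, combined with the direct-sum method [14,15] and symmetrization [16]. That low-dimensional geometric predicates can have exponentially small discrepancy was shown in [17]. Our sketches adapt [18,19]. The new parts are the protocol and its amortized analysis, the lower bound for curved regularizers, and the resulting classification.

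**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\log$ has base two. We write $[n]=\{1,\dots,n\}$ and $b_+=\max\{b,0\}$. The Fourier transform of a measure is $\hat\nu(\omega)=\int e^{\mathrm i\langle\omega,z\rangle}d\nu(z)$.

## 2. Problem Setting

There are $n\ge2$ agents on a connected undirected graph. A vector $x\in\mathbb R^d$ consists of $D=d/k$ blocks $x_{[j]}\in\mathbb R^k$. For a fixed norm $\Phi$ on $\mathbb R^k$, the problem is

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x)+nM_f\sum_{j=1}^D\Phi(x_{[j]}).\tag{1}$$

The weight $nM_f$ is a normalization, since any other weight can be absorbed into $\Phi$. Only agent $i$ knows $f_i$. The graph, $\Phi$, $\varepsilon$ and the constants $m_f,M_f$ below are public.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $m_fI\preceq\nabla^2f_i\preceq M_fI$ with $m_f>0$. The minimizer $x^\star$ satisfies $\|x^\star\|\le1$ and has at most $s$ nonzero blocks, where $1\le s\le D$.*

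Put $\kappa=M_f/m_f$. Hidden constants depend only on $\Phi$ and $\kappa$ unless stated otherwise. Let $\mathcal K=\partial\Phi(0)$ be the unit ball of the dual norm. Let $R_0$ and $R_1$ be the smallest and largest Euclidean norms of its boundary points.

**Definition 1.** *The norm $\Phi$ is* polyhedral *if $\mathcal K$ is a polytope. It is* curved *if the boundary of $\mathcal K$ contains a smooth arc that has nonzero curvature and lies in a two-dimensional linear subspace.*

**Definition 2.** *A* protocol *runs for a fixed finite number of rounds, with free shared randomness and arbitrary measurable local computation. In each round, each agent sends each neighbor a binary word. The word belongs to a prefix-free set determined by the shared randomness and the earlier traffic on that edge; this set may consist of the empty word alone. At the end, a designated agent $l$ outputs $\hat x$.*

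Thus a silence that the neighbor cannot predict must be signaled. Let $\mathsf B$ be the least worst-case total number of bits of a protocol that achieves $\|\hat x-x^\star\|\le\varepsilon$ with probability at least $0.9$ on every instance satisfying Assumption 1.

## 3. Algorithm Formulation

We first express sparsity through linear inequalities. We then introduce three communication primitives and assemble the protocol.

### 3.1. Background: Proximal Steps and Facet Residuals

Define

$$z_i(x)=\frac1n\Big(x-\frac{\nabla f_i(x)}{M_f}\Big),\qquad z=\sum_iz_i,\qquad P(y)=y-\mathrm{proj}_{\mathcal K}(y),\qquad q=1-\frac1\kappa .$$

Each $z_i$ is $(q/n)$-Lipschitz. The map $P$ is the proximal map of $\Phi$, so it is nonexpansive. Applying it blockwise, we have

$$x^\star=P(z(x^\star)),\qquad\|P(z(x))-x^\star\|\le q\|x-x^\star\|.\tag{2}$$

Suppose that $\mathcal K$ is a polytope with $F$ facets. The $D$ blocks then have $N=DF$ facets in all. Facet $a\in[N]$ belongs to a block $j(a)$ and has a unit outer normal $w_a$ and an offset $c_a\in[R_0,R_1]$. Its *residual* is

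$$r_a(x)=\langle w_a,z(x)_{[j(a)]}\rangle-c_a .$$

With $H=R_1/R_0$, we have

$$\|r(x)-r(x')\|^2\le F\|x-x'\|^2,\qquad\|P(z(x)_{[j]})\|\le H\max_{a:\,j(a)=j}r_a(x)_+ .\tag{3}$$

For the second inequality, a point whose residuals are all at most $b\ge0$ lies in $(1+b/R_0)\mathcal K$. Moreover, $|r_a(x^\star)|\le1+2R_1$, and $r_a(x^\star)\le0$ whenever $x^\star_{[j(a)]}=0$.

### 3.2. Proximal Gradient with Sketched Screening

Let $C_0$ and $C_1$ be sufficiently large constants, and set

$$\rho=1-\frac1{2\kappa},\qquad\tau_t=\rho^t,\qquad T=\lceil C_0L\rceil,\qquad h_t=\frac{\tau_t}{\sqrt T},\qquad p=\frac1{32\kappa^2}.$$

All messages travel on a fixed spanning tree. The *cost* of a step is the largest number of bits it sends over one edge. A quantity is *split* if it is a sum of $n$ terms, one known to each agent. Residuals are split, and so are their public linear combinations.

For a split number $v=\sum_iv_i$ and an integer $\Lambda\ge2$, the routine $\mathrm{Sum}(v,\Lambda)$ adds the integers $\lfloor nv_i\rfloor$ modulo $n\Lambda$ along the tree and broadcasts the result. Dividing the centered representative by $n$ gives $\hat v$. The cost is $O(\log(n\Lambda))$, and

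$$\big||\hat v|-\mathrm{dist}(v,\Lambda\mathbb Z)\big|\le1,\qquad|\hat v-v|\le1\ \text{ if }|v|<\Lambda/2-1.\tag{4}$$

**Lemma 1.** *For a split vector $v\in\mathbb R^N$, there are two randomized routines, each returning a subset of $[N]$ to all agents.*

*(a) $\mathrm{Search}(v)$ omits any given index $a$ with $|v_a|\ge1$ with probability at most $p$. Its output has expected size $O(\|v\|^2)$. Its expected cost is $O(\mu\log(2+N/\mu)\log n)$, where $\mu=1+\|v\|^2$.*

*(b) For a public $\mu\ge1$, $\mathrm{Flag}(v,\mu)$ costs $O(\mu\log(NT)\log n)$. If $\|v\|^2\le\mu$, then with probability at least $1-1/(200T)$ its output $J$ satisfies*

$$\{a:|v_a|\ge1\}\subseteq J\subseteq\{a:|v_a|\ge10^{-3}\}.\tag{5}$$

**Proof.** See Appendix A. □

The agents keep a common iterate $x^t$, a growing *working set* $W_t$ of blocks, and a shrinking set $U_t$ of *undecided* facets. Write $r^t=r(x^t)$ and $z^t=z(x^t)$. Let $\mathrm{sh}_h(y)=(1-h/\|y\|)_+\,y$, with $\mathrm{sh}_h(0)=0$.

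> **Algorithm 1.** Start with $x^{-1}=x^0=0$, $W_0=\emptyset$ and $U_0=[N]$. For $t=0,\dots,T-1$:
>
> 1. Detect large movements:
> $J_1=\mathrm{Flag}\big(2\kappa(r^t-r^{t-1})/\tau_t,\ 1+4\kappa^2F\|x^t-x^{t-1}\|^2/\tau_t^2\big)$.
> 2. Let $v^t$ equal $r^t/\tau_t$ on $U_t$ and zero elsewhere. Detect very large entries:
> $J_2=\mathrm{Flag}(v^t/T,\ 1+C_1d/T^2)$.
> 3. Let $J_3=(\mathrm{Search}(v^t/3)\cap U_t)\setminus J_2$. For $a\in J_3$, compute $\hat v_a=\mathrm{Sum}(v^t_a,2T+2)$.
> 4. Form $W_{t+1}$ by adding to $W_t$ the blocks of all facets in $J_1\cup J_2\cup\{a\in J_3:\hat v_a\ge2\}$. *Retire* every $a\in J_3$ with $\hat v_a\le-2$. Form $U_{t+1}$ by removing from $U_t$ the retired facets and all facets of blocks in $W_{t+1}$.
> 5. For $j\in W_{t+1}$, compute $\hat z^t_{[j]}$ with $\|\hat z^t_{[j]}-z^t_{[j]}\|\le h_t$, and set $x^{t+1}_{[j]}=\mathrm{sh}_{h_t}(P(\hat z^t_{[j]}))$. Set the other blocks to zero.
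>
> Output $x^T$.

Step 5 uses difference coding. Let $h'_t$ be the largest power of two not exceeding $h_t/(n\sqrt k)$. Agent $i$ forms the integer vector $y_i^t=\lfloor z_i(x^t)/h'_t\rfloor$, and $\hat z^t=h'_t\sum_iy_i^t$ on the working set.

For a new block, this sum is computed modulo an integer large enough to recover it exactly (see Appendix B). For an old block, the agents add the integer increments $y_i^t-(h'_{t-1}/h'_t)y_i^{t-1}$ along the tree and broadcast the total. They use a prefix-free code that spends $O(\log(2+|b|))$ bits on the integer $b$.

### 3.3. Discussion

Without strict complementarity, any number of facets may stay undecided for the whole run. Inspecting each of them in every iteration would cost $dT$ bits. Search instead charges for the squared norm of $v^t$. A facet contributes little to this norm until $\tau_t$ approaches its residual, and it is decided soon afterwards. Its contributions therefore form a geometric series.

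The support of the iterates may also change at every scale. Here the two precisions matter. Blocks enter the working set at the coarse precision $\tau_t$, and are then tracked at the finer precision $h_t$. As a result, the squared errors, measured in units of $\tau_t$, have expected sum $O(s)$ over the entire run.

## 4. Complexity Analysis

We analyze the *corrected run* of Algorithm 1. In it, any output of Flag that violates (5) is replaced by the left-hand set in (5). The corrected and actual runs agree unless such a violation occurs.

**Lemma 2.** *Let Assumption 1 hold and let $\Phi$ be polyhedral. There are constants $C_2,C_3$, independent of $T$ and $C_1$, such that the corrected run satisfies*

$$\mathbb E\sum_{t=0}^T\frac{\|x^t-x^\star\|^2}{\tau_t^2}\le C_2s,\qquad\mathbb E\sum_{t=0}^{T-1}\|v^t\|^2\le C_3d,\qquad\mathbb E|W_T|=O\Big(s+\frac d{T^2}\Big).$$

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\le\min\{1/d,1/4\}$.*

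*(i) If $\Phi$ is polyhedral, then with probability at least $0.9$, Algorithm 1 achieves $\|x^T-x^\star\|\le\varepsilon$ at cost*

$$O\big((sL+(d+L)\log L)\log n\big).$$

*(ii) For any norm $\Phi$, running only Step 5 with all blocks in the working set achieves this accuracy deterministically, at cost $O(dL\log n)$.*

**Proof of Lemma 2 and Theorem 1.** See Appendix B. □

All our lower bounds use the quadratics

$$f_i(x)=\tfrac12M_f\|x\|^2-nM_f\langle b_i,x\rangle,\qquad\text{for which}\quad x^\star=P\Big(\sum_ib_i\Big).\tag{6}$$

Their Hessians are identical and public, so second-order information cannot help. The next lemma reduces the lower bound to a question about the boundary of $\mathcal K$.

**Lemma 3.** *Let $\nu_0$ be a probability measure on $\mathcal K$, and let $\nu_1$ be a probability measure on $\{y:2\varepsilon<\mathrm{dist}(y,\mathcal K)\le1\}$. If $|\hat\nu_0(\omega)-\hat\nu_1(\omega)|\le\theta$ for all $\omega\in\mathbb R^k$, then*

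$$\mathsf B\ge\frac{(n-1)D}4\Big(\frac1{10}\log\frac1\theta-k-5\Big).$$

**Proof.** See Appendix C. □

Every norm admits $\theta=O(1/L)$. Curvature makes Fourier transforms decay and gives $\theta=O(\varepsilon^{1/3})$.

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $\Phi$, such that the following hold for every connected graph, every $1\le s\le D$ and every $\varepsilon\le\varepsilon_0$.*

*(i) For every norm, $\mathsf B\ge cn(sL+d\log L)$.*

*(ii) For every curved norm, $\mathsf B\ge cndL$.*

**Proof.** See Appendix D. □

**Corollary 1.** *Let $\Phi$ be semialgebraic and let $2^{-d}\le\varepsilon\le\min\{1/d,1/4,\varepsilon_0\}$. Up to a factor $O(\log n)$,*

$$\frac{\mathsf B}n\asymp\begin{cases}s\log(1/\varepsilon)+d\log\log(1/\varepsilon)&\text{if $\Phi$ is polyhedral},\\ d\log(1/\varepsilon)&\text{otherwise}.\end{cases}$$

**Proof.** The upper bounds follow from Theorem 1, because $L\le d$ and the agents can abort when the stated budget is exhausted.

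For the lower bounds, it suffices to show that a semialgebraic norm that is not polyhedral is curved. Such a norm has $k\ge2$. By Klee's theorem [20], a convex body with the origin in its interior is a polytope if all its sections by two-dimensional linear subspaces are polygons. Hence some such section of $\mathcal K$ is not a polygon. This section is semialgebraic, so its boundary is a finite union of points and analytic arcs. One of the arcs is not straight, and it contains a subarc of nonzero curvature. □

Finally, we return to CE-DADMM. In [1], agent $l$ handles the regularizer, and every other agent performs

$$x_i^{t+1}=x_i^t-(H_i^t)^{-1}\Big(\nabla f_i(x_i^t)+\phi_i^t+\frac{\mu_z}2\sum_{i'\in\mathcal N_i}(\tilde x_i^t-\tilde x_{i'}^t)\Big).\tag{7}$$

Here $\mathcal N_i$ is the set of neighbors, $\mu_z$ is a public parameter, and $\tilde x_i^t$ is the compressed copy that the neighbors decode from the messages of agent $i$. The dual variable $\phi_i^t$ starts at zero and accumulates the last term in parentheses.

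**Theorem 3.** *Run CE-DADMM with any norm $\Phi$, any compressor and any matrices with $\|H_i^t\|\le\psi$, encoding its messages as in Definition 2. Consider the instances (6) with $\|b_i\|\le1$ and $\sum_ib_i=0$, all of which have $x^\star=0$. Fix $t$. Suppose that on each such instance, with probability at least $0.9$, all agents have $\|x_i^t\|,\|x_i^{t+1}\|\le\varepsilon$. Then the worst-case expected number of bits over these instances is at least*

$$\frac{n-1}4\Big(d\log\frac1{(1+2\psi/M_f)\varepsilon}-2\Big).$$

**Proof.** See Appendix D. □

The obstruction is the dual variable. It approaches the dense vector $-\nabla f_i(x^\star)$ and is computed from the messages alone, so no choice of compressor removes the cost.

## 5. Examples

In this section $n$, $\kappa$ and $\psi/M_f$ are fixed. The comparisons are asymptotic; we have not optimized constants or run experiments.

### 5.1. Distributed Logistic Regression and LASSO

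The two composite test problems in [1] include a ridge term and use the $\ell_1$ norm, so they belong to the polyhedral case with $k=1$. In the range of Corollary 1, the order $dL$ can be improved for this class by a factor $\Theta(\min\{d/s,\ L/\log L\})$ and no more.

For example, let $\varepsilon=1/d$ and $s\le d/\log d$. The optimal cost is $\Theta(d\log\log d)$, whereas Theorem 3 gives $\Omega(d\log d)$ for CE-DADMM.

### 5.2. Distributed Group LASSO

For $k\ge2$ and $1<\alpha<\infty$, the $\ell_\alpha$ norm is curved. Indeed, the section of its dual sphere by a coordinate plane has nonzero curvature away from the axes. Hence no method improves on the order $dL$, even for groups of size two with at most one active group.

In particular, the complex $\ell_1$ norm needs order $dL$ bits, although the real $\ell_1$ norm does not. Replacing the Euclidean group norm by the $\ell_\infty$ group norm restores the smaller bound.

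## 6. Conclusions

For semialgebraic block norms and a fixed condition number, sparsity lowers the order of the bit complexity exactly when the norm is polyhedral. For these norms a randomized screening protocol attains the optimal order in the range of Corollary 1, and CE-DADMM does not. A factor $\log n$ remains between our upper and lower bounds. The sharp dependence on $\kappa$, and regularizers with overlapping or growing blocks, are also left open.

## Appendix A. Proof of Lemma 1

Pad $v$ with zeros so that $N$ is a power of two. If $G$ is normal with standard deviation $\sigma$, unimodality bounds the density of $G$ modulo $\Lambda$ by $1/\Lambda+1/(\sigma\sqrt{2\pi})$. Hence

$$\Pr[\mathrm{dist}(G,\Lambda\mathbb Z)\le b]\le2b/\Lambda+b/\sigma.\tag{A1}$$

A *trial* draws independent standard normals $\xi_a$ and a uniformly random ordering of $[N]$. Put $G_a=100\xi_av_a$. For $\ell=1,2,4,\dots,N$, *level* $\ell$ divides the ordering into $\ell$ equal intervals, called cells. A cell $C$ *passes* if $|\mathrm{Sum}(\sum_{a\in C}G_a,200)|\ge2$. Testing one cell costs $O(\log n)$.

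By (4), a passing cell has $|\sum_{a\in C}G_a|\ge1$. Given the ordering, Chebyshev's inequality yields

$$\Pr[C\text{ passes}]\le10^4\sum_{a\in C}v_a^2.\tag{A2}$$

Call $a$ *visible* if $\mathrm{dist}(G_a,200\mathbb Z)\ge4$. If $|v_a|\ge1$, then (A1) shows that $a$ is visible with probability at least $0.92$.

Call $a$ *disturbed* at level $\ell$ if the other terms $G_{a'}$ in its cell have a sum of absolute value at least one. Two indices share a cell with probability at most $1/\ell$. So $a$ is disturbed with probability at most $10^4\|v\|^2/\ell$, and never at level $N$. By (4), the cell of a visible and undisturbed index passes.

**Flag.** Test all cells of the first level $\ell\ge\min\{N,10^6\mu\}$. Suppose that $\|v\|^2\le\mu$. If $|v_a|\ge1$, the cell of $a$ passes with probability at least $0.91$. If $|v_a|<10^{-3}$, it passes with probability at most $0.02$, by (A2). Run $O(\log(NT))$ independent trials and return the indices whose cells pass in a majority of them. Hoeffding's inequality and a union bound prove (b).

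**Search.** With a fresh standard normal vector $\xi'$, compute

$$X=\mathrm{Sum}(100\langle\xi',v\rangle,200N).$$

By (4), $\mathbb EX^2=O(\mu)$. Run one trial, starting at the first level $\ell_0\ge\min\{N,10^6(1+X^2)\}$. Test all cells of that level, and recursively test both halves of each passing cell. Return the passing singletons that are reached.

Suppose that $|v_a|\ge1$, and put $b=\min\{\|v\|,\sqrt N\}\ge1$. By (4) and (A1),

$$\Pr[|X|<b]\le\frac{4b}{200N}+\frac{2b}{100\|v\|}\le0.04 .$$

If $|X|\ge b$, then $\ell_0=N$ or $\ell_0\ge10^6\|v\|^2$. In either case, $a$ is disturbed at some level $\ell\ge\ell_0$ with probability at most $0.02$. Thus $a$ is omitted with probability at most $0.04+0.08+0.02<1/2$. The union of $\lceil\log(1/p)\rceil$ independent repetitions omits it with probability at most $p$.

By (A2), the expected number of passing cells at level $\ell$ is at most $\min\{\ell,10^4\|v\|^2\}$. At level $N$ this bounds the output size. Its sum over all levels is $O(\mu\log(2+N/\mu))$. The number of tests is at most $\ell_0$ plus twice the number of passing cells, and $\mathbb E\ell_0=O(\mu)$. Computing $X$ costs $O(\log(nN))$, which is within the claimed bound. This proves (a). □

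## Appendix B. Proofs of Lemma 2 and Theorem 1

**Step 5 is always accurate.** Whenever $\sum_iy_i^t$ is recovered exactly, each coordinate of $\hat z^t$ has error at most $nh'_t\le h_t/\sqrt k$. The shrinkage then gives

$$\|x^{t+1}_{[j]}\|\le\|P(z^t_{[j]})\|\ \text{ for all }j,\qquad\|x^{t+1}_{[j]}-P(z^t_{[j]})\|\le2h_t\ \text{ for }j\in W_{t+1}.\tag{A3}$$

Suppose that $\|x^t\|\le2\kappa$. Then $\|z^t_{[j]}\|\le R_1+2\kappa+2$, so the entries of $\sum_iy_i^t$ are $O(n/h_t)$. A public modulus of this order recovers them, at cost $O(T+\log n)$ per new block. By (2) and (A3),

$$\|x^{t+1}\|\le1+q(2\kappa+1)\le2\kappa .$$

By induction, (A3) holds in every iteration.

We will also use the geometric-series bound

$$\sum_{t\ge0}(b/\tau_t)^2\,\mathbf 1[b\le c\tau_t]\le\frac{c^2}{1-\rho^2}\qquad(b\ge0,\ c>0).\tag{A4}$$

**Proof of Lemma 2.** In the corrected run, every $a\in J_3$ has $|v^t_a|<T$. Hence $|\hat v_a-v^t_a|\le1$ by (4).

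*Retired facets.* A facet retired at time $t_0$ has $r_a^{t_0}\le-\tau_{t_0}$. Let $t\ge t_0$, and suppose that its block is not in $W_{t+1}$. Then the facet has never belonged to $J_1$, so

$$r_a^t\le-\tau_{t_0}+\sum_{t'>t_0}\frac{\tau_{t'}}{2\kappa}\le0.\tag{A5}$$

*First bound.* Put $E_t=\|x^t-x^\star\|$ and

$$\zeta_j=\big(\|x^{t+1}_{[j]}-x^\star_{[j]}\|-\|P(z^t_{[j]})-x^\star_{[j]}\|\big)_+ .$$

By (2), $E_{t+1}\le qE_t+\|\zeta\|$. By (A3), $\zeta_j=0$ if $x^\star_{[j]}=0$, and $\zeta_j\le2h_t$ if $j\in W_{t+1}$.

Now let $j\notin W_{t+1}$. Then $\zeta_j\le\min\{\|x^\star_{[j]}\|,\|P(z^t_{[j]})\|\}$. Let $a$ be a facet of block $j$ with the largest residual $r_a^t$. There are two cases.

- If $r_a^t<3\tau_t$, then (3) gives $\zeta_j\le\min\{\|x^\star_{[j]}\|,3H\tau_t\}$. Therefore
$$\zeta_j^2\le p\|x^\star_{[j]}\|^2+\|x^\star_{[j]}\|^2\,\mathbf 1\big[\|x^\star_{[j]}\|\le3H\tau_t/\sqrt p\big].$$
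- If $r_a^t\ge3\tau_t$, then $a\in U_t$ by (A5), and Search must have omitted $a$. Given the history before iteration $t$, this has probability at most $p$.

Since $x^t$ vanishes outside $W_t$, we have $\sum_{j\notin W_t}\|x^\star_{[j]}\|^2\le E_t^2$. It follows that $\mathbb E\|\zeta\|^2\le2p\,\mathbb EE_t^2+\tau_t^2\beta_t^2$, where

$$\beta_t^2=\frac{4s}T+\sum_j\frac{\|x^\star_{[j]}\|^2}{\tau_t^2}\,\mathbf 1\big[\|x^\star_{[j]}\|\le3H\tau_t/\sqrt p\big].$$

By (A4), the vector $\beta=(\beta_0,\dots,\beta_{T-1})$ has $\|\beta\|^2=O(s)$. Put $e_t=(\mathbb EE_t^2)^{1/2}/\tau_t$. Minkowski's inequality gives

$$\rho e_{t+1}\le(q+\sqrt{2p})e_t+\beta_t=\Big(\rho-\frac1{4\kappa}\Big)e_t+\beta_t .$$

Take Euclidean norms over $t$ and use $e_0\le1$. This yields $\|(e_0,\dots,e_T)\|\le4\kappa(1+\|\beta\|)$, which is the first bound. Since $\rho\ge1/2$, we also obtain

$$\mathbb E\sum_{t<T}\|x^t-x^{t-1}\|^2/\tau_t^2=O(s).\tag{A6}$$

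*Second bound.* Put $r^\star=r(x^\star)$ and $Y_t=\sum_{a\in U_t}(r_a^\star/\tau_t)^2$. Then $Y_0=O(d)$.

A facet in $U_t$ with $|r_a^t|\ge3\tau_t$ stays undecided only if Search omits it. A facet with $|r_a^t|<3\tau_t$ satisfies $|r_a^\star|\le6\tau_t$ or $|r_a^\star|\le2|r_a^t-r_a^\star|$. Using (3), we get

$$\rho^2\,\mathbb EY_{t+1}\le p\,\mathbb EY_t+\sum_a(r_a^\star/\tau_t)^2\,\mathbf 1[|r_a^\star|\le6\tau_t]+4Fe_t^2 .$$

Sum over $t$, and use $\rho^2-p\ge1/5$, (A4), the first bound and $s\le d$. This gives $\sum_t\mathbb EY_t=O(d)$. The second bound follows because $\|v^t\|^2\le2Y_t+2FE_t^2/\tau_t^2$.

*Third bound.* By (5), iteration $t$ has

$$|J_1|=O(\|x^t-x^{t-1}\|^2/\tau_t^2),\qquad|J_2|=O(\|v^t\|^2/T^2).$$

Any other block that enters the working set has a facet with $r_a^t\ge\tau_t$. Over the whole run, at most $s$ of these blocks are nonzero in $x^\star$. For the rest, $r_a^\star\le0$, so by (3) at most $FE_t^2/\tau_t^2$ of them enter at time $t$. Summing over $t$ and using the first two bounds completes the proof. □

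**Proof of Theorem 1.** Set $C_1=100C_3$. The norm condition of Flag in Step 1 always holds, by (3). By Lemma 2 and Markov's inequality, the condition in Step 2 holds throughout the corrected run with probability at least $0.99$. There are $2T$ calls of Flag, so the corrected and actual runs agree with probability at least $0.98$.

Since $s\le d\le1/\varepsilon$, a sufficiently large $C_0$ gives

$$\mathbb EE_T^2\le C_2s\rho^{2T}\le\varepsilon^2/100 .$$

So the corrected run is accurate with probability at least $0.99$. It remains to bound its expected cost. We use $\log d\le T$, and $T\log d\le T\log T+d$.

*Steps 1 and 2.* By Lemma 1(b) and (A6), their expected cost is

$$O\big((T+s+d/T)\log(dT)\log n\big)=O\big((sT+(d+T)\log T)\log n\big).$$

*Step 3.* The function $\mu\mapsto\mu\log(2+N/\mu)$ is increasing and concave, and $\mathbb E\sum_t(1+\|v^t\|^2)=O(d+T)$. By Jensen's inequality, all calls of Search together have expected cost $O((d+T)\log T\log n)$. They return $O(d)$ facets in expectation, and each subsequent call of Sum costs $O(\log(nT))$.

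*Step 5.* New blocks cost $O(|W_T|(T+\log n))$ in total. For old blocks, $h'_{t-1}/h'_t\in\{1,2\}$. The increments of any set of agents therefore add up to $u/h'_t+u'$, where $\|u\|\le\|x^t-x^{t-1}\|$ and $\|u'\|_\infty\le2n$. Since $\log(2+|b|)=O(\log n+(b/n)^2)$, iteration $t$ costs

$$O\big(|W_T|\log n+\|x^t-x^{t-1}\|^2/h_t^2\big).$$

By Lemma 2 and (A6), the expected total for Step 5 is $O((sT+d)\log n)$.

By Markov's inequality, the cost exceeds 100 times its expectation with probability at most $0.01$. The failure probabilities add up to at most $0.04$, which proves (i).

For (ii), we have $\|\zeta\|\le2\sqrt s\,h_t$ in every iteration. The first bound of Lemma 2 and (A6) then hold deterministically, for any norm. The estimate for Step 5 with $|W_T|=D$ gives the claim. □

## Appendix C. Proof of Lemma 3

Let $Q=[-R_1,R_1]^k\supseteq\mathcal K$. For $b\in\{0,1\}$, let $\mathbb P_b$ be the following law: $X$ is uniform on $Q$, $\Delta\sim\nu_b$ is independent of $X$, and $Y=X-\Delta$.

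**Lemma A1.** *Alice holds $X$ and Bob holds $Y$. They run a two-party protocol with public and private coins, whose last bit equals $b$ with probability at least $0.9$ under $\mathbb P_b$. Let $\Pi$ be its transcript, including the public coins. Then, under $\mathbb P_0$,*

$$\mathcal I:=I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\ge\tfrac1{10}\log(1/\theta)-k-3 .$$

**Proof.** We may assume that $\mathcal I$ is finite. Normalize Lebesgue measure so that $|Q|=1$. The symbol $\sum_\pi$ denotes summation over message strings together with averaging over the public coins.

Given the public coins and the inputs $(x,y)$, the probability of $\pi$ factors as $\alpha_\pi(x)\beta_\pi(y)$. Set $\alpha_\pi=0$ outside $Q$, and define

$$\bar\alpha_\pi(y)=\int\alpha_\pi(y+\Delta)\,d\nu_0(\Delta),\qquad\bar\beta_\pi(x)=\int\beta_\pi(x-\Delta)\,d\nu_0(\Delta).$$

Since the total probability is one,

$$\sum_\pi\int\alpha_\pi\bar\beta_\pi=\sum_\pi\int\bar\alpha_\pi\beta_\pi=1.\tag{A7}$$

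Put $Z_1=\alpha_\Pi(X)/\bar\alpha_\Pi(Y)$ and $Z_2=\beta_\Pi(Y)/\bar\beta_\Pi(X)$. Under $\mathbb P_0$, the variable $Y$ has a density $\chi\le1$ supported in $2Q$. The probabilities of $\pi$ given $X=x$ and given $Y=y$ are $\alpha_\pi(x)\bar\beta_\pi(x)$ and $\bar\alpha_\pi(y)\beta_\pi(y)/\chi(y)$, respectively. Therefore

$$\mathbb E\log Z_1+\mathbb E\log Z_2=\mathcal I+\mathbb E\log(1/\chi(Y))\le\mathcal I+k,$$

where we used Jensen's inequality and $|2Q|=2^k$.

By (A7) and $\chi\le1$, both $\mathbb E[1/Z_1]$ and $\mathbb E[1/Z_2]$ are at most one. Since $(\log z)_+\le\log z+1/z$, it follows that

$$\mathbb E[(\log Z_1)_++(\log Z_2)_+]\le\mathcal I+k+2 .$$

With $\Gamma=2^{10(\mathcal I+k+2)}$, Markov's inequality gives $\mathbb P_0(Z_1\le\Gamma,\ Z_2\le\Gamma)\ge0.9$.

For integers $u,v$, define

$$\mathcal A_{\pi uv}=\{x:\ 2^u\le\alpha_\pi(x)<2^{u+1},\ \ 2^v\le\Gamma\bar\beta_\pi(x)\},$$

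$$\mathcal B_{\pi uv}=\{y:\ 2^v\le\beta_\pi(y)<2^{v+1},\ \ 2^u\le\Gamma\bar\alpha_\pi(y)\}.$$

For fixed $\pi$, the rectangles $\mathcal A_{\pi uv}\times\mathcal B_{\pi uv}$ are disjoint. Let $\mathcal E$ be the event that the last bit is zero and $(X,Y)$ lies in one of the rectangles of $\Pi$. The latter condition holds whenever $Z_1,Z_2\le\Gamma$. Hence $\mathbb P_0(\mathcal E)\ge0.8$, while $\mathbb P_1(\mathcal E)\le0.1$. Moreover,

$$\mathbb P_b(\mathcal E)=\sum_{\pi\text{ ending in }0}\ \sum_{u,v}\int(\alpha_\pi\mathbf 1_{\mathcal A_{\pi uv}})\,\big((\beta_\pi\mathbf 1_{\mathcal B_{\pi uv}})*\nu_b\big).$$

By Plancherel's theorem, convolution with $\nu_0-\nu_1$ has norm at most $\theta$ on $L^2$. Thus

$$0.7\le\theta\sum_{\pi,u,v}2^{u+v+2}\sqrt{|\mathcal A_{\pi uv}||\mathcal B_{\pi uv}|}\le2\theta\sum_{\pi,u,v}2^{u+v}\big(|\mathcal A_{\pi uv}|+|\mathcal B_{\pi uv}|\big).$$

Summing a geometric series gives

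$$\sum_{u,v}2^{u+v}\mathbf 1_{\mathcal A_{\pi uv}}(x)\le2\Gamma\alpha_\pi(x)\bar\beta_\pi(x),$$

and the symmetric bound holds for $\mathcal B_{\pi uv}$. By (A7), we conclude that $0.7\le8\Gamma\theta$. Taking logarithms proves the lemma. □

**Proof of Lemma 3.** Draw $b_i$ uniformly from $Q^D$ for each $i\ne l$, and draw $\Delta\sim\nu_0^{\otimes D}$, all independently. Set $b_l=\Delta-\sum_{i\ne l}b_i$. By (6), $x^\star=0$.

For a correct protocol, let $B_i$ be the expected number of bits on the edges at agent $i$ under this distribution. Each bit is counted at two agents, so the worst-case total is at least $\frac12\sum_{i\ne l}B_i$.

Fix $i\ne l$. Alice holds $X=b_i$ and simulates agent $i$. Bob holds $Y=X-\Delta$ and simulates all other agents. To do so, he privately draws $b_{i'}$ for $i'\notin\{i,l\}$ and sets $b_l=-Y-\sum_{i'\notin\{i,l\}}b_{i'}$. This reproduces the distribution above. At the end, Bob sends the bit $\mathbf 1[\|\hat x\|>\varepsilon]$. Given the shared randomness, on which we condition from now on, the transcript $\Pi$ is prefix-free. Its entropy is therefore at most $B_i+1$.

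For each $j\in[D]$, we obtain a one-block protocol by placing the given inputs in block $j$. The players draw $X_{<j}$ and $Y_{>j}$ publicly. Alice privately draws $X_{>j}$ given $Y_{>j}$, and Bob privately draws $Y_{<j}$ given $X_{<j}$, so that every other block has law $\mathbb P_0$.

If block $j$ has law $\mathbb P_0$, then $x^\star=0$. If it has law $\mathbb P_1$, then $x^\star$ has exactly one nonzero block and $2\varepsilon<\|x^\star\|\le1$. Assumption 1 holds in both cases, so Lemma A1 applies.

The information cost of this one-block protocol is

$$I(X_j;\Pi\mid X_{<j},Y_{\ge j})+I(Y_j;\Pi\mid X_{\le j},Y_{>j}).$$

Because the blocks are independent, this is at most

$$I(X_j;\Pi\mid X_{<j},Y)+I(Y_j;\Pi\mid X,Y_{>j}).$$

By the chain rule, the sum of the last expression over $j$ equals $I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$, which is at most $2(B_i+1)$. Hence

$$B_i\ge\frac D2\Big(\frac1{10}\log\frac1\theta-k-5\Big).$$

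Summing over $i\ne l$ completes the proof. □

## Appendix D. Proofs of Theorems 2 and 3

We first record a form of the volume argument of [4,5]. For a distribution of instances, let $B_i$ again be the expected number of bits on the edges at agent $i$.

**Lemma A2.** *Suppose that, with probability at least $0.9$, the instance lies in a set determined by the shared randomness and the traffic at agent $i$. If each such set has probability at most $\eta$, then $B_i\ge\frac12\log(1/\eta)-1$.*

**Proof.** With probability at least $1/2$, the traffic has length at most $2B_i$. Given the shared randomness, it is prefix-free, so it takes at most $2^{2B_i}$ values of such length. Hence $0.4\le2^{2B_i}\eta$. □

**Proof of Theorem 2.** Choose $z_0\in\mathcal K$ with $\|z_0\|=R_1$, and put $w_0=z_0/R_1$. Then $w_0$ is an outer normal at $z_0$, so $P(z_0+\lambda w_0)=\lambda w_0$ for all $\lambda\ge0$.

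*The term $sL$.* Draw $\lambda$ and $X_i$, for $i\ne l$, independently and uniformly from $[0,s^{-1/2}]^s$. For $j\le s$, set

$$(b_i)_{[j]}=X_{ij}w_0\quad(i\ne l),\qquad(b_l)_{[j]}=z_0+\Big(\lambda_j-\sum_{i\ne l}X_{ij}\Big)w_0,$$

and let all other blocks be zero. Then $x^\star_{[j]}=\lambda_jw_0$ for $j\le s$, and Assumption 1 holds.

Fix $i\ne l$. The output is determined by the shared randomness, the traffic at $i$, the vector $Y=X_i-\lambda$, and the remaining $X_{i'}$. The latter are independent of $(\lambda,Y)$. A correct output locates $\lambda$ within distance $\varepsilon$.

The pair $\sqrt s(\lambda,Y)$ has density at most one, and $\sqrt s\,Y\in[-1,1]^s$. A ball of radius $\varepsilon\sqrt s$ in $\mathbb R^s$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^s$. So Lemma A2 applies with $\eta=(9\varepsilon)^s$. Summing over $i\ne l$ gives $\mathsf B=\Omega(nsL)$ for small $\varepsilon$.

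*The term $d\log L$.* We use a harmonic distribution, in the spirit of the Hilbert-matrix analysis of comparison in [21]. Put $R=\min\{R_1,1\}$, and let $V$ have density proportional to $1/\lambda$ on $[3\varepsilon,R]$. Let $\nu_0$ and $\nu_1$ be the laws of $z_0-Vw_0$ and $z_0+Vw_0$. They satisfy the support conditions of Lemma 3. Since $0\le\int_0^b\lambda^{-1}\sin\lambda\,d\lambda\le2$ for all $b\ge0$,

$$|\hat\nu_0(\omega)-\hat\nu_1(\omega)|=2\,\big|\mathbb E\sin(V\langle\omega,w_0\rangle)\big|\le\frac4{\ln(R/(3\varepsilon))}.$$

Lemma 3 gives $\mathsf B=\Omega(nd\log L)$ for small $\varepsilon$. Together with the previous bound, this proves (i).

*Curved norms.* In suitable orthonormal coordinates of its plane, part of the arc is a graph $(\lambda,\varphi(\lambda))$ over a compact interval on which $\varphi''$ does not vanish. Let $\nu_0$ be the law of this point for uniform $\lambda$. Let $\nu_1$ be its image under dilation by $1+\delta$, where $\delta=3\varepsilon/R_0$.

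The set $(1+\delta)\mathcal K$ contains the $\delta R_0$-neighborhood of $\mathcal K$, and $\nu_1$ is supported on its boundary. So points in the support of $\nu_1$ have distance between $3\varepsilon$ and $\delta R_1$ from $\mathcal K$. For small $\varepsilon$, the support conditions of Lemma 3 hold.

Both Fourier transforms depend only on the projection $\omega=(\omega_1,\omega_2)$ of the frequency onto the plane. We use van der Corput's lemma [22, Chapter VIII]. For a smooth real phase $\vartheta$ on an interval, it bounds $|\int e^{\mathrm i\vartheta}|$ by $3/b$ if $\vartheta'$ is monotone and $|\vartheta'|\ge b$, and by $8/\sqrt b$ if $|\vartheta''|\ge b$.

Take $\vartheta(\lambda)=\omega_1\lambda+\omega_2\varphi(\lambda)$. If $|\omega_1|\ge2(1+\max|\varphi'|)|\omega_2|$, the first bound applies with $b$ of order $\|\omega\|$. Otherwise the second does. Since also $|\hat\nu_0|\le1$, we obtain $|\hat\nu_0(\omega)|\le C\|\omega\|^{-1/2}$. As $\hat\nu_1(\omega)=\hat\nu_0((1+\delta)\omega)$,

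$$|\hat\nu_0(\omega)-\hat\nu_1(\omega)|\le\min\{\delta R_1\|\omega\|,\ 2C\|\omega\|^{-1/2}\}=O(\varepsilon^{1/3}).$$

Lemma 3 now proves (ii). □

**Proof of Theorem 3.** For $i\ne l$, draw $nb_i$ independently and uniformly from the unit ball, and set $b_l=-\sum_{i\ne l}b_i$. These instances belong to the stated family. By (6) and (7), for $i\ne l$,

$$nb_i=x_i^t+\frac{H_i^t(x_i^{t+1}-x_i^t)}{M_f}+\frac1{M_f}\Big(\phi_i^t+\frac{\mu_z}2\sum_{i'\in\mathcal N_i}(\tilde x_i^t-\tilde x_{i'}^t)\Big).$$

The last term is determined by the traffic at agent $i$ and the shared randomness. With probability at least $0.9$, the first two terms together have norm at most $(1+2\psi/M_f)\varepsilon$. So Lemma A2 applies with $\eta=((1+2\psi/M_f)\varepsilon)^d$. The expected total number of bits is at least $\frac12\sum_{i\ne l}B_i$, which gives the stated bound. □
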